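# CONVERGENCE RATES FOR BAYESIAN OPTIMIZATION BY MINIMUM FILLING DISTANCE SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization chooses each evaluation of an expensive function by maximizing an acquisition function built from a probabilistic surrogate. Minimum Filling Distance Search (MFDS) builds it from the expected distance between the queries and the unknown minimizer. The existing convergence theorem for MFDS gives no rate, requires the objective to lie in the kernel's Hilbert space, and assumes an unverified continuity property of the posterior. For a class of kernels containing all Matérn kernels, we prove convergence for every objective function without that property. For Matérn kernels and objectives in their Hilbert space, we prove polynomial rates, both for the MFDS criterion and for the distance to every true minimizer. For smoothness below one, the rate in dimension $d$ is $n^{-1/d}$ up to logarithms, which is optimal. For smoothness above two and a unique nondegenerate interior minimizer, it is $\exp(-n^\gamma)$ once the corners of the domain have been evaluated, and no sampling rule can improve on this form.

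## 1 INTRODUCTION

Bayesian optimization (BO) seeks the minimum of a function that can be evaluated only a limited number of times. A Gaussian process (GP) is fitted to the evaluations, and an *acquisition function* selects the next one. Acquisition functions based on the objective value at one location are well understood. For example, Expected Improvement (EI) converges at known rates for objectives in the reproducing kernel Hilbert space (RKHS) of a Matérn kernel (Vazquez & Bect, 2010; Bull, 2011).

Less is known about acquisition functions that look ahead to the next posterior. General consistency results hold almost surely under the prior (Bect et al., 2019), so they do not apply to a prescribed objective. A further difficulty arises when the criterion depends on the *location* of the minimizer, since a small change in a function can move its minimizer a long way.

Minimum Filling Distance Search (MFDS; Anonymous) has both features. Theorem 1 of that paper states that its criterion tends to zero for RKHS objectives if the kernel has the *Smooth Minimizer Distribution* (SMD) property. No kernel is shown there to have this property. The theorem also provides no rate, and its conclusion concerns the minimizer of the surrogate and not that of the objective.

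Our analysis of MFDS compares two posterior paths that differ only in the outcome of the next evaluation. Their minimizers can be far apart only if two regions are nearly tied, and functions of small support in the RKHS make such ties unlikely. This gives convergence with neither SMD nor any assumption on the objective. Refining the comparison gives rates for the true minimizers, including an optimal worst-case rate and a stretched-exponential rate. The acquisition function is unchanged, and no forced exploration is added.

Section 2 fixes the model and Section 3 recalls MFDS. Section 4 contains the theorems and the core proofs. Section 5 gives lower bounds and shows that SMD fails for standard kernels. Section 6 concludes. The *Appendix* discusses related works and proves the two refined rates.

## 2 BAYESIAN OPTIMIZATION

**Gaussian process surrogate.** We minimize $f:\mathcal X\to\mathbb R$ on a compact set $\mathcal X\subset\mathbb R^d$ from exact evaluations. The prior is a centered GP $\eta$ with continuous paths, a fixed kernel $k$, and RKHS $(H,\|\cdot\|)$. Given the data $\mathcal D_n$ on $X_n=\{x_1,\dots,x_n\}$, the posterior $P_n$ is the law of $\xi=\mu_n+\eta_n$. Here $\mu_n$ is the kernel interpolant of the data, and $\eta_n$ is $\eta$ minus its own interpolant. The RKHS of $\eta_n$ is $H_n=\{\psi\in H:\psi|_{X_n}=0\}$, and its kernel is denoted by $k_n$.

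The objective and the query sequence are fixed throughout, so all probabilities refer to the surrogate. Gaussian conditioning gives

$$\eta_n=\eta_{n+1}+Z_nv_n,\qquad v_n=k_n(\cdot,x_{n+1})/k_n(x_{n+1},x_{n+1})^{1/2},\tag{1}$$

where $Z_n$ is standard normal and independent of $(\eta_j)_{j>n}$. We set $v_n=0$ for a repeated query. The nonzero $v_n$ are orthonormal in $H$ (the Newton basis; Müller & Schaback, 2009).

**Gaussian tools.** We use the following classical facts (Bogachev, 1998), where $\mathcal K$ is a symmetric closed convex set.

* **(G1) Cameron–Martin.** For $0\ne\psi\in H_n$, we have $\eta_n=\zeta+W\psi/\|\psi\|$ with $W$ standard normal and independent of $\zeta$. The law of $\eta_n+\psi$ has density $\exp(\|\psi\|W-\|\psi\|^2/2)$ with respect to that of $\eta_n$. Hence $P(\eta_n\in\psi+\mathcal K)\ge e^{-\|\psi\|^2/2}P(\eta_n\in\mathcal K)$.
* **(G2) Anderson and Khatri–Šidák.** We have $P(\eta_n\in\mathcal K)\ge P(\eta\in\mathcal K)$ and $P(\eta\in\mathcal K,\,|\eta(t)|\le s)\ge P(\eta\in\mathcal K)P(|\eta(t)|\le s)$.
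* **(G3) Projection.** If $f\in H$, then $f-\mu_n$ is the orthogonal projection of $f$ onto $H_n$. Thus a value or derivative of $f$ differs from its posterior mean by at most $\|f\|$ posterior standard deviations.

**Matérn kernels.** For smoothness $\nu>0$ on $[0,1]^d$, the space $H$ is the Sobolev space of order $\nu+d/2$ with an equivalent norm (Wendland, 2005). For every noninteger $0<\alpha<\nu$, it embeds continuously in the Hölder space $C^\alpha$. The norm $\|\eta\|_{C^\alpha}$ is finite with a Gaussian tail, by the theorems of Kolmogorov and Fernique. By (G2), the same tail bound holds for every $\eta_n$.

## 3 MINIMUM FILLING DISTANCE SEARCH

Let $T=T(\xi)$ be the minimizer of a path, with ties broken by a fixed measurable rule. Let $d_{\min}(A,t)$ be the distance from $t$ to $A$, and put $G(A,\mathcal D_n)=\mathbb E_n[d_{\min}(A,T)]$. The criterion in the original theorem is

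$$g_n=\min_aG(X_n\cup\{a\},\mathcal D_n).$$

Fix a minimizer $a_n$ and let $A_n=X_n\cup\{a_n\}$. This is the design that MFDS returns when its budget is $n+1$. The acquisition function is

$$u_n(x)=g_n-\mathbb E_{y|x,\mathcal D_n}\Big[\min_bG\big(X_n\cup\{x,b\},\mathcal D_n\cup\{(x,y)\}\big)\Big].$$

An *MFDS run* starts from any $n_0\ge1$ points and satisfies

$$u_n(x_{n+1})\ge\tfrac12u_n(a_n)\qquad(n\ge n_0).\tag{2}$$

This covers the one-step-look-ahead rule, which maximizes $u_n$, and the greedy rule $x_{n+1}=a_n$.

We abbreviate $\rho_n=d_{\min}(X_n,\cdot)$, $\bar\rho_n=d_{\min}(A_n,\cdot)$ and $G_n=\mathbb E_n\rho_n(T)$. The gains from a first and a second greedy point are

$$\Gamma_n=\max_b\mathbb E_n(\rho_n(T)-|T-b|)_+=G_n-g_n,\qquad\Delta_n=\max_b\mathbb E_n(\bar\rho_n(T)-|T-b|)_+ .$$

## 4 CONVERGENCE PROOF FOR MFDS

The proof has three steps: (1) the acquisition value is large whenever $g_n$ is large; (2) it can be large only a bounded number of times, whatever values are observed; (3) for RKHS objectives, one small value of $g_n$ controls all later errors. We begin with the kernel property that replaces SMD. For a closed ball $Q=B(t,\ell)$ in $\mathcal X$, let $2Q$ be the concentric open ball of radius $2\ell$.

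**Definition 1.** *The kernel has the cutoff property if, for each $0<\ell\le\operatorname{diam}\mathcal X$, there is $\Lambda(\ell)<\infty$ such that every ball $Q$ of radius $\ell$ admits $\chi\in H$ with $\chi=1$ on $Q$, $\chi=0$ outside $2Q$, and $\|\chi\|\le\Lambda(\ell)$.*

Smooth bump functions give this property for every stationary kernel whose spectral density is bounded below by an inverse polynomial. For Matérn kernels, scaling gives $\Lambda(\ell)=C\ell^{-\nu}$.

**Theorem 1.** *Assume the cutoff property. For every $\epsilon>0$ there is $N(\epsilon)<\infty$, depending only on $\epsilon$, $k$ and $\mathcal X$, with the following property. For every function $f:\mathcal X\to\mathbb R$ and every MFDS run, at most $N(\epsilon)$ indices $n\ge n_0$ satisfy $g_n>\epsilon$. In particular, $g_n\to0$.*

Our rates hold for a larger error, which includes all true global minimizers:

$$\mathcal E_n=g_n+\max_{x^*\in\arg\min f}d_{\min}(A_n,x^*).$$

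**Theorem 2.** *Let $\mathcal X=[0,1]^d$, let $k$ be Matérn with smoothness $\nu$, and let $\|f\|\le R$, where $R\ge1$. Every MFDS run satisfies the following for $n>n_0$.*

*(a) For every $\nu>0$, $\ \mathcal E_n\le Cn^{-\gamma}$.*

*(b) If $\nu<1$, then $\mathcal E_n\le Cn^{-1/d}(\log n)^\kappa$.*

*(c) Suppose that $\nu>2$, that the initial design contains the vertices of $\mathcal X$, and that $f$ has a unique global minimizer, which is interior and has a positive definite Hessian. Then $\mathcal E_n\le C\exp(-n^\gamma)$.*

*The exponents $\gamma,\kappa>0$ depend only on $\nu$ and $d$. The constant $C$ depends on $k,d,R,n_0$, and in (c) also on $f$.*

In (b), $f$ is $\nu$-Hölder, so the simple regret is $O(n^{-\nu/d}(\log n)^\kappa)$. This is the minimax rate of Bull (2011) up to logarithms. Below, $c,C,\gamma,\kappa$ may change from line to line.

We first bound the acquisition value from below.

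**Lemma 1.** $u_n(a_n)\ge\Delta_n\ge cg_n^{d+1}$ *and* $\Gamma_n\ge cG_n^{d+1}$.

**Proof.** Choosing $b$ without looking at $y$ gives the first inequality. If $g_n>0$, cover $\mathcal X$ by $K\le Cg_n^{-d}$ balls of radius $g_n/2$ with centers $b_i$. Then $\sum_i(\bar\rho_n(T)-|T-b_i|)_+\ge\bar\rho_n(T)-g_n/2$, so $K\Delta_n\ge g_n/2$. The proof for $\Gamma_n$ is the same. $\square$

For the upper bound, take independent standard normals $Z,Z'$, independent of $\eta_{n+1}$, and set

$$\xi=\mu_n+\eta_{n+1}+Zv_n,\qquad\xi'=\mu_n+\eta_{n+1}+Z'v_n.\tag{3}$$

Both paths have law $P_n$. Call their minimizers $T$ and $T'$. The function $h_b=\bar\rho_n-d_{\min}(X_{n+1}\cup\{b\},\cdot)$ is 2-Lipschitz and satisfies $|h_b|\le\rho_n$. Let $b(Z)$ maximize $\mathbb E[h_b(T)\mid Z]$, and define

$$J_n=\max_b\mathbb E_nh_b(T),\qquad V_n=\mathbb E\,|h_{b(Z)}(T)-h_{b(Z)}(T')|.$$

The term $J_n$ measures the benefit of the query's position, and $V_n$ bounds the benefit of seeing its value.

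**Lemma 2.** *Every MFDS run satisfies $\Delta_n\le2(J_n+V_n)$. Moreover, $J_n\le\mathbb E_n[\rho_n(T)-\rho_{n+1}(T)]\le\rho_n(x_{n+1})$.*

**Proof.** By definition, $u_n(x_{n+1})=\mathbb Eh_{b(Z)}(T)$. Since $T'$ is independent of $Z$, we have $\mathbb Eh_{b(Z)}(T')\le J_n$. Now apply (2) and **Lemma 1**. Next, the optimality of $a_n$ gives

$$\mathbb E_nh_b(T)\le\mathbb E_n\big[d_{\min}(X_n\cup\{b\},T)-d_{\min}(X_{n+1}\cup\{b\},T)\big].\tag{4}$$

The integrand is at most $\rho_n(T)-\rho_{n+1}(T)\le\rho_n(x_{n+1})$. $\square$

An *$\ell$-cover* consists of the balls of radius $\ell$ centered at a maximal $\ell$-separated subset of $\mathcal X$. It has $O(\ell^{-d})$ members, and their doubles have bounded overlap. A ball $Q$ is *free* at time $n$ if $2Q\cap X_n=\emptyset$. For a free ball, put

$$U_Q(\xi)=\min_Q\xi-\min_{\mathcal X\setminus2Q}\xi .$$

Its cutoff $\chi$ lies in $H_n$, and $U_Q(\xi+s\chi)=U_Q(\xi)+s$. By (G1),

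$$U_Q(\xi)=W/\|\chi\|+\text{a variable independent of }W.\tag{5}$$

**Lemma 3.** *For every admissible $\ell$, $\ V_n\le6\ell+C\big(\ell^{-d}\Lambda(\ell)\|v_n\|_\infty\big)^{1/2}$.*

**Proof.** The integrand of $V_n$ is at most $6\ell$ if $|T-T'|\le3\ell$, or if both points are within $3\ell$ of $X_n$. Otherwise one of them lies in a free ball $Q$ of an $\ell$-cover, and the other lies outside $2Q$. Then $U_Q(\xi)U_Q(\xi')\le0$, so

$$|U_Q(\xi')|\le2|Z-Z'|\,\|v_n\|_\infty.\tag{6}$$

By (5), $P(|U_Q(\xi')|\le\tau)\le\tau\Lambda(\ell)$. Hence (6) holds for some free ball of the cover with probability at most $C\ell^{-d}\Lambda(\ell)\tau+C\|v_n\|_\infty/\tau$. Optimize over $\tau$. $\square$

**Proof of Theorem 1.** Suppose $g_n>\epsilon$, and take $\ell$ to be a small multiple of $\epsilon^{d+1}$. By **Lemmas 1–3**, either $\rho_n(x_{n+1})\ge\ell$ or $\|v_n\|_\infty\ge s$, where $s=c\ell^{d+2}/\Lambda(\ell)$. By packing, the first alternative occurs $O(\ell^{-d})$ times.

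The unit ball of $H$ is equicontinuous. So there is a finite set $F$, depending only on $s$, $k$ and $\mathcal X$, such that $\|v_n\|_\infty\le\max_F|v_n|+s/2$. Bessel's inequality gives $\sum_nv_n(t)^2\le k(t,t)$. The second alternative therefore occurs at most $4|F|\max_tk(t,t)/s^2$ times. $\square$

For Matérn kernels this proof gives $N(\epsilon)\le C\epsilon^{-\kappa}$. We now work in the setting of **Theorem 2**, with $\alpha=\min(\nu,1)/2$. The next two lemmas hold for any query sequence.

**Lemma 4.** *Let $\phi\in H$ agree with $f$ on $X_n$, with $\|\phi\|\le S$ and $S\ge1$. If $0<w\le\bar\rho_n(t)$ and $\phi(t)\le\min_{A_n}\phi+w^\nu$, then $g_n\ge ce^{-2S^2}w^\kappa$.*

**Proof.** Let $\chi$ be the cutoff of $B(t,w/2)$, and put $\phi'=\phi-4w^\nu\chi$. Then $\phi'-\mu_n\in H_n$ has norm at most $S+C$. By (G1) and (G2), with $P_n$-probability at least $ce^{-S^2}w^{2\nu}$, we have $\|\xi-\phi'\|_{C^\alpha}\le C$ and $|\xi-\phi'|\le w^\nu$ at both $t$ and $a_n$. On this event, $\xi(t)\le\min_{A_n}\xi-w^\nu$ and $\|\xi\|_{C^\alpha}\le CS$. Therefore $\bar\rho_n(T)\ge c(w^\nu/S)^{1/\alpha}$. $\square$

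**Lemma 5.** $\mathcal E_m\le Cg_n^\gamma$ *for all* $m\ge n$.

**Proof.** Applying **Lemma 4** at time $m$ with $\phi=f$ and $t=x^*$ gives $\bar\rho_m(x^*)\le Cg_m^\gamma$. It remains to bound $g_m$.

Let $0<w<1/2$. Take a net $F$ in $\{\bar\rho_n\ge w\}$ of mesh $w^{(\nu+1)/\alpha}$, with $|F|\le Cw^{-p}$ and $p=d(\nu+1)/\alpha$. Outside an event of $P_m$-probability $Cw$, we have $\|\xi\|_{C^\alpha}\le1/w$. In that case, $\bar\rho_n(T)\ge w$ implies that some $t\in F$ satisfies

$$\xi(t)\le\min_{A_n}\xi+w^\nu.\tag{7}$$

This is a closed convex condition on finitely many Gaussian variables. Suppose it has probability greater than $w^{p+1}$. By the separating hyperplane theorem, it holds for some $\phi\in\mu_m+H_m$ with $\|\phi-\mu_m\|^2\le2(p+1)\log(1/w)$. **Lemma 4** then gives $g_n\ge cw^\kappa$.

Consequently, whenever $cw^\kappa>g_n$, a union bound over $F$ gives $g_m\le\mathbb E_m\bar\rho_n(T)\le Cw$. Take the infimum over such $w$. If there is none, then $g_n\ge c$ and the claim is trivial. $\square$

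Since $N(\epsilon)\le C\epsilon^{-\kappa}$, some $j\le n$ has $g_j\le Cn^{-\gamma}$. Together with **Lemma 5**, this proves **Theorem 2(a)**. Parts (b) and (c) are proved in *Appendix* A.3 and A.4.

## 5 EXAMPLES

### 5.1 LOWER BOUNDS FOR EVERY SAMPLING RULE

**Proposition 1.** *In the setting of Theorem 2, every query sequence satisfies $g_n\ge\exp(-Cn^{2\nu/d})$. If $\nu<1$ and $f=0$, it also satisfies $g_n\ge cn^{-1/d}(\log n)^{-\kappa}$ for $n\ge2$.*

**Proof.** Some $t$ has $w=\bar\rho_n(t)\ge cn^{-1/d}$. Let $\chi$ be the cutoff of $B(t,w/2)$. Apply **Lemma 4** to $\phi=f-2\|f\|_\infty\chi$, whose norm is at most $Cn^{\nu/d}$.

If $f=0$, then $t$ is a global minimizer. Use **Lemmas 7** and **8** with $L=4\log n$. In their notation, $cn^{-1/d}\le\Phi_n\preceq G_n=g_n+\Gamma_n\preceq g_n$. $\square$

Thus (b) is optimal up to logarithms, and in (c) we have $\log\log(1/g_n)=\Theta(\log n)$.

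### 5.2 FAILURE OF THE SMD PROPERTY

SMD requires that, after adding the observation $(x,\mu_n(x))$, the minimizer density converges uniformly to the previous density as $x$ approaches $X_n$.

**Proposition 2.** *On $[0,1]$, SMD fails for the squared exponential kernel and for every Matérn kernel with $\nu>2$.*

**Proof.** Start from the single observation $(1/2,-Y)$, with $Y$ large. Adding $(x,\mu_1(x))$ leaves the mean unchanged. By (G2), the new residual has $C^2$ norm at most $C$ with probability at least $1/2$, uniformly in $x$ and $Y$. On this event, $T$ lies in an interval around $1/2$ on which $\xi''\ge1$.

The residual vanishes at $1/2$ and at $x$, so Rolle's theorem gives $|\xi'(1/2)|\le C|x-1/2|$. Thus half the mass of $T$ lies within $C|x-1/2|$ of $1/2$. This rules out uniform convergence to a density. $\square$

## 6 CONCLUSIONS & FUTURE RESEARCH

We have shown that MFDS drives its criterion to zero for every objective under a checkable condition on the kernel. For Matérn kernels and RKHS objectives, it approaches every true minimizer at a polynomial rate. The rate is nearly optimal for $\nu<1$, and stretched exponential under the assumptions of Theorem 2(c).

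We have not determined the best exponent in (a) for $\nu\ge1$, nor the best exponent in (c). The vertex condition in (c) is used only to exclude posterior atoms at corners and may be removable. Noisy observations, multiple objectives and the squared exponential kernel, which lacks the cutoff property, are not covered.

## REFERENCES

Anonymous. Bayesian optimization by minimum filling distance search. Manuscript.

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.

V. I. Bogachev. *Gaussian Measures*. AMS, 1998.

A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.

N. de Freitas, A. Smola, and M. Zoghi. Exponential regret bounds for Gaussian process bandits with deterministic observations. *ICML*, 2012.

L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. *COLT*, 2013.

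S. Iwazaki. Gaussian process upper confidence bound achieves nearly optimal regret in noise-free Gaussian process bandits. arXiv:2502.19006, 2025.

K. Kawaguchi, L. P. Kaelbling, and T. Lozano-Pérez. Bayesian optimization with exponential convergence. *NeurIPS*, 2015.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 1990.

H. Luschgy and G. Pagès. Greedy vector quantization. *Journal of Approximation Theory*, 2015.

S. Müller and R. Schaback. A Newton basis for kernel spaces. *Journal of Approximation Theory*, 2009.

S. Takeno. Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956, 2026.

E. Vazquez and J. Bect. Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *Journal of Statistical Planning and Inference*, 2010.

H. Wang, Y. Zheng, S. Wang, and S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925, 2026.

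H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

# A APPENDIX

## A.1 RELATED WORKS

The worst-case simple regret $n^{-\nu/d}$ is attained, at least up to logarithms, by upper confidence bounds (Iwazaki, 2025), Thompson sampling (Wang et al., 2026) and EI (Bull, 2011, for $\nu\le1$; see Wang et al., 2026, for later results). These analyses bound the regret by the posterior standard deviation at the query, which does not directly control the look-ahead term of MFDS. For look-ahead rules, the results of Bect et al. (2019) and Takeno (2026) hold under the prior. Exponential-type rates near regular optima were obtained by de Freitas et al. (2012) and Kawaguchi et al. (2015), with algorithms that explicitly refine grids or partitions. We know of no earlier rate for MFDS.

Several of our tools have precedents. Lemma 1 is a version of the increment inequality for greedy quantization of a fixed measure (Luschgy & Pagès, 2015). The cutoff property is a quantitative relative of the no-empty-ball property of Vazquez & Bect (2010), and bump functions underlie the lower bounds of Bull (2011). Isolating one Gaussian coordinate to exclude ties follows Kim & Pollard (1990). Lemma 9 adapts Doob's upcrossing argument to count changes of the minimizer; Devroye et al. (2013) count similar changes in online learning.

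## A.2 CONVENTIONS AND A RELATIVE BOUND ON TIES

Let $L$ be sufficiently large and put $\delta=e^{-L}$. We write $x\preceq y$ for $x\le L^\kappa(y+\delta)$. A quantity is *negligible*, written $\varepsilon_L$, if it is at most $Ce^{-cL^2}$. Sums of $e^{O(L)}$ such quantities are negligible. Our integrands have bounded moments, so negligible events may be discarded. In particular, we assume $|Z|,|Z'|\le L$ in (3). The *scales* are the $O(L)$ numbers $r=2^i\delta\le\sqrt d$ with $i\ge0$.

By (G1), if $\psi\in H_n$ and $\|\psi\|=O(1/L)$, then for every event $E$,

$$P_n(\xi\in E)\le CP_n(\xi+\psi\in E)+\varepsilon_L.\tag{8}$$

If $F\subset\mathcal X$ is covered by $K$ balls of radius $r/2$, then testing their centers in the definitions of the gains gives

$$rP_n(T\in F,\rho_n(T)>r)\le2K\Gamma_n,\qquad rP_n(T\in F,\bar\rho_n(T)>r)\le2K\Delta_n.\tag{9}$$

**Lemma 6.** *Let $Q$ be a free ball of radius $\ell$, let $0<\theta\le1$, and put $\tau=\theta/(L\Lambda(\ell))$. Then*

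$$P_n(|U_Q|\le\tau)\le C\theta P_n(T\in2Q)+\varepsilon_L,\qquad P_n(T\in Q)\le CP_n(U_Q\le-\tau)+\varepsilon_L.$$

**Proof.** Condition on the independent variable in (5), so that $\|\chi\|U_Q=W-z$ for a constant $z$. If $|z|>L$, then $|W-z|\le1/L$ has negligible probability. Otherwise the normal density varies by a bounded factor on $[z-2/L,z+1/L]$. Hence

$$P_n(|U_Q|\le\tau)\le C\theta P_n(U_Q\le-\tau)+\varepsilon_L.$$

Both claims follow, because $T\in Q$ implies $U_Q\le0$, and $U_Q<0$ implies $T\in2Q$. $\square$

## A.3 PROOF OF THEOREM 2(b)

Let $\nu<1$ and $q=1/\nu>1$. Here $\|k(\cdot,s)-k(\cdot,t)\|\asymp|s-t|^\nu$. Dudley's entropy bound, Gaussian concentration and (G2) show that, outside a negligible event,

$$|\xi(s)-\xi(t)|\le L\max(|s-t|,\delta)^\nu\quad\text{for all }s,t.\tag{10}$$

Define the depth $M_n(\xi)=\min_{X_n}\xi-\min\xi$ and the potential $\Phi_n=\mathbb E_nM_n^q$. The first two lemmas hold for any query sequence.

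**Lemma 7.** $G_n\preceq\Phi_n\preceq G_n$, *and* $\rho_n(x^*)\le C\Phi_n$ *for every global minimizer* $x^*$ *of* $f$.

**Proof.** Inequality (10) gives $\Phi_n\preceq G_n$. Conversely, the balls of an $(r/3)$-cover that meet $\{\rho_n>r\}$ are free. The event $U_Q\le-\tau$ implies $T\in2Q$ and $M_n\ge\tau$. By **Lemma 6** and bounded overlap,

$$P_n(\rho_n(T)>r)\le CP_n(M_n\ge cr^\nu/L)+\varepsilon_L\le CL^q\Phi_n/r+\varepsilon_L.$$

Summing over scales gives $G_n\preceq\Phi_n$.

A cutoff at $x^*$ shows that the posterior standard deviation $\sigma$ there is at least $c\rho_n(x^*)^\nu$. By (G3), $\xi(x^*)\le f(x^*)-\sigma$ with probability at least $c$. On that event $M_n\ge\sigma$. $\square$

**Lemma 8.** $\Gamma_n\preceq\Delta_n$.

**Proof.** Put $a=a_n$ and $r=\rho_n(a)$. We may assume $r>0$. We show that $T$ cannot concentrate much closer to $a$ than $r$.

Write $k(s,t)=K(s-t)$. Fix a smooth radial function $\omega$ equal to one on $B(0,1/8)$ and supported in $B(0,1/4)$, and put $K_r=\omega(\cdot/r)(K-K(0))$. The Matérn kernel has the form $F_1(|x|^2)+|x|^{2\nu}F_2(|x|^2)$ with $F_1,F_2$ entire. So $K_{2r}-K_r$ is $r^{2\nu}$ times the dilation by $r$ of a function from a bounded family of test functions. Its Sobolev norm of order $\nu+d/2+1$ is therefore $O(r^{\nu-1})$. For $r\asymp1$, $K-K_r$ is a Schwartz function. Summing dyadically shows that $K-K_r$ also has norm $O(r^{\nu-1})$ in that space.

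Choose $t\in\mathcal X$ with $|t-a|=\theta r$, where $\theta<1/8$, and put

$$\psi=K_r(\cdot-t)-K_r(\cdot-a),\qquad s=\|k(\cdot,t)-k(\cdot,a)\|\asymp(\theta r)^\nu.$$

Then $\psi$ vanishes on $O=\{x\in\mathcal X:|x-a|\ge r/2\}$, so $\psi\in H_n$. Also $\psi(a)=-s^2/2$. The preceding estimate gives $\|k(\cdot,t)-k(\cdot,a)-\psi\|\le C\theta r^\nu$. Take $\theta=L^{-\kappa}$ so that this is at most $s/L^2$ and $s\le r^\nu/L^3$. Let $W$ be the coordinate of $\psi$ in (G1). Since $\mu_n\perp\psi$, outside a negligible event we have

$$|\xi(t)-\xi(a)-sW|\le s.\tag{11}$$

Moreover, $U:=\xi(a)-\min_O\xi=U^0+\beta W$, where $|\beta|\le s$ and $U^0$ is independent of $W$.

Define $\ell$ by $L\ell^\nu=s/2$, so that $r/\ell\le L^\kappa$. If $\ell<\delta$, then $\Gamma_n\le r\le L^\kappa\delta$ and we are done. Otherwise (10) shows that $|T-a|\le\ell$ implies $U\le s/2$. Apply (8) with $3Ls$ times the cutoff of $B(a,r/4)$. Up to negligible terms,

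$$P_n(|T-a|\le\ell)\le CP_n(U\le-2Ls)\le CP_n(U^0\le-Ls)\le CP_n(U^0\le-Ls,\ -3\le W\le-2).$$

On the last event $U<0$, so $T\notin O$. Also $\xi(t)\le\xi(a)-s$ by (11), so $|T-a|>\ell$ by (10). Thus the event implies $E:=\{\ell<|T-a|=\bar\rho_n(T)\}$.

Finally, $(\rho_n(T)-|T-a|)_+$ is at most $r$, and vanishes unless $|T-a|=\bar\rho_n(T)$. Hence $\Gamma_n\le CrP_n(E)+\varepsilon_L$. Applying (9) to dyadic annuli around $a$ gives $P_n(E)\le C\Delta_n/\ell$. $\square$

The next lemma bounds the total gain over any period during which the posterior mean barely moves.

**Lemma 9.** *If $n_0\le n<m\le N$ and $\|\mu_m-\mu_n\|\le1/L$, then $\sum_{j=n}^{m-1}\Gamma_j\le L^\kappa(G_n+N\delta)$.*

**Proof.** By **Lemmas 2** and **8**, for a fixed exponent $\kappa_1$,

$$\Gamma_j\le L^{\kappa_1}(J_j+V_j+\delta).\tag{12}$$

Put $\theta=L^{-\kappa_1-2}$. For each scale $r$, fix a $\theta r$-cover $\mathcal Q_r$ and put $\tau_r=\theta/(L\Lambda(\theta r))$. Then $r\le L^\kappa\tau_r^q$.

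For $n\le j\le m$, define $\xi_j=\mu_m+\eta_j$ and $\Psi_j=\mathbb EM_j(\xi_j)^q$. By (8), the law of $\xi_j$ and $P_j$ bound each other up to a constant factor and a negligible term. In particular, $\Psi_n\preceq G_n$.

*Step 1: bounding $V_j$.* Use (3) at time $j$, and write $h=h_{b(Z)}$ and $v=v_j$. Unless $h(T)=h(T')=0$, let $S$ be the point farthest from $X_j$ among those of $T,T'$ where $h\ne0$. The event $\rho_j(S)\le\delta$ contributes at most $2\delta$.

Otherwise let $r$ be the scale with $r<\rho_j(S)\le2r$. Then $|h(T)-h(T')|\le4r$. Since $h(S)\ne0$, the point $S$ is within $2r$ of $\{a_j,x_{j+1},b(Z)\}$. It lies in a free ball $Q\in\mathcal Q_r$. Let $F_r$ consist of the points within $3r$ of these three points and farther than $r/2$ from $X_j$. Since $\xi'$ is independent of $Z$, (9) gives $rP(T'\in F_r\mid Z)\le C\Gamma_j$. There are three cases.

1. If $|T-T'|\le3\theta r$, then $|h(T)-h(T')|\le6\theta r$ and $T'\in F_r$. Over all scales, this contributes at most $C\theta L\Gamma_j$.
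2. Suppose $|U_Q(\xi')|\le\tau_r$. We have $2Q\subset F_r$. Apply **Lemma 6** conditionally on $Z$ and sum over such balls. This contributes at most $C\theta L\Gamma_j+\varepsilon_L$.
3. Otherwise one minimizer lies in $Q$, the other lies outside $2Q$, and $\xi'(T)-\xi'(T')>\tau_r$. Since $\xi(T)\le\xi(T')$, we get $(Z'-Z)(v(T)-v(T'))>\tau_r$. Thus $\bar v:=\max(|v(T)|,|v(T')|)\ge\tau_r/(4L)$.

In the third case, the path minimized at $S$ has depth at most $L(2r)^\nu$ by (10), and the two depths differ by at most $2L\bar v$. So both depths are at most $L^{\kappa_2}\bar v$ for a fixed $\kappa_2$, and $4r\le L^\kappa\bar v^q$. Since both paths have law $P_j$,

$$V_j\le C\theta L\Gamma_j+L^\kappa(\Omega_j+\delta),\qquad\Omega_j=\mathbb E_j\big[|v(T)|^q;\ M_j\le L^{\kappa_2}|v(T)|\big].\tag{13}$$

*Step 2: bounding $\Omega_j$.* Given $\xi_{j+1}$, the function $M(z)=M_j(\xi_{j+1}+zv)$ is convex and nonnegative. For almost every $z$, its derivative is $-v$ evaluated at the minimizer. Put $I=M^{q-2}(M')^2$ where $M>0$, and $I=0$ elsewhere.

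Suppose $M'(z)\ne0$ and $M(z)\le L^{\kappa_2}|M'(z)|$. At $z^+=z+\operatorname{sign}(M'(z))/L$, convexity gives

$$|M'(z^+)|\ge|M'(z)|,\qquad|M'(z)|/L\le M(z^+)\le2L^{\kappa_2}|M'(z^+)|.$$

Using the lower bound on $M(z^+)$ when $q\ge2$ and the upper bound when $q<2$, we obtain $|M'(z)|^q\le L^\kappa I(z^+)$. For $|z|\le L$, a shift by $1/L$ changes the normal density $\varphi$ by a bounded factor. Therefore

$$\Omega_j\preceq\mathbb E\int_{|z|\le L+1}I(z)\varphi(z)\,dz.$$

On the other hand, $(M^q)''\ge q(q-1)I$ as measures, and $\mathbb E(Z-|z|)_+\ge c\varphi(z)/(1+z^2)$. Hence

$$\mathbb E_ZM(Z)^q-M(0)^q=\int\mathbb E(Z-|z|)_+\,(M^q)''(dz)\ge cL^{-2}\int_{|z|\le L+1}I\varphi\,dz.$$

By (1) and $M_j\ge M_{j+1}$, the expectation of the left side is at most $\Psi_j-\Psi_{j+1}$. Thus

$$\Omega_j\preceq\Psi_j-\Psi_{j+1}.\tag{14}$$

*Step 3: bounding $J_j$.* The difference $\rho_j(T)-\rho_{j+1}(T)$ is at most $\min(\rho_j(T),\rho_j(x_{j+1}))$. It vanishes unless $|T-x_{j+1}|<\rho_j(T)$. Split its expectation according to the scale of $\rho_j(T)$. By (9), the scales with $\rho_j(x_{j+1})\le\theta r$ contribute at most $C\theta L\Gamma_j$.

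Each other scale contributes at most $2r\sum_QP_j(T\in Q)$, summed over the free $Q\in\mathcal Q_r$ centered within $3r$ of $x_{j+1}$. A given ball occurs for at most $C\theta^{-d}$ indices, because the corresponding queries are $\theta r$-separated.

Say that $Q$ *leads* at time $j$ if it is free at that time and $U_Q(\xi_j)\le-\tau_r$. Let $\mathcal N_r$ count the balls of $\mathcal Q_r$ that lead at some time in $[n,m]$. By **Lemma 6** and (8),

$$\sum_jJ_j\le C\theta L\sum_j\Gamma_j+L^\kappa\Big(\sum_rr\,\mathbb E\mathcal N_r+N\delta\Big).\tag{15}$$

To bound $\mathcal N_r$, run time backwards from $m$ to $n$ with a marker $p$ initially in $X_n$. Whenever some ball $Q$ leads and $p\notin2Q$, move $p$ to $T(\xi_j)$. The double of every leading ball then contains a marker position other than the initial one. By bounded overlap, $\mathcal N_r$ is at most $C$ times the number of moves.

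Consider $(\min_{X_n}f-\xi_j(p))_+^q$. By (1) and Jensen's inequality, its conditional expected change is nonnegative when $j$ decreases with $p$ fixed. Each move increases it by at least $\tau_r^q$, because both the old marker and $X_n$ lie outside $2Q$. Its final expectation is at most $\Psi_n$. Hence $\tau_r^q\,\mathbb E\mathcal N_r\le C\Psi_n$.

Insert this bound and (13)–(15) into the sum of (12). The coefficient of $\sum_j\Gamma_j$ on the right is $O(1/L)$, so that term can be absorbed. The other terms total at most $L^\kappa(\Psi_n+N\delta)$. $\square$

**Completion of the proof.** Let $N$ be large and $L=4\log N$. The increments of $\mu_j$ are orthogonal, and their squared norms sum to at most $R^2$. So some interval $[n,m]\subset[N/2,N]$ of length at least $N/L^3$ satisfies $\|\mu_m-\mu_n\|\le1/L$.

We claim that some $j$ in this interval has

$$\Gamma_j\le\epsilon^{d+1},\qquad\epsilon=L^\kappa N^{-1/d}.$$

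This is clear if some $\Gamma_j\le N\delta=N^{-3}$. Otherwise put $S_j=\sum_{i=j}^{m-1}\Gamma_i$. **Lemmas 1** and **9** give $S_j\le L^\kappa\Gamma_j^{1/(d+1)}$. Hence $S_j-S_{j+1}\ge L^{-\kappa}S_j^{d+1}$, and so $S_{j+1}^{-d}\ge S_j^{-d}+L^{-\kappa}$. At the midpoint of the interval, $S_j\le L^\kappa N^{-1/d}$. Averaging over the second half proves the claim.

At this index, (9) gives $P_j(\rho_j(T)>r)\le C(\epsilon/r)^{d+1}$. Since $d+1>3/2$, (10) yields $\mathbb E_jM_j^{3q/2}\le L^\kappa\epsilon^{3/2}$. By (G1), the law of $\mu_N+\eta_j$ has a density with respect to $P_j$ whose third moment is at most $e^{3R^2}$. Jensen's inequality, applied through (1), and then Hölder's inequality give

$$\Phi_N\le\mathbb EM_j(\mu_N+\eta_j)^q\le C\big(\mathbb E_jM_j^{3q/2}\big)^{2/3}\le L^\kappa\epsilon.$$

By **Lemma 7**, $\mathcal E_N\preceq\Phi_N$. $\square$

## A.4 PROOF OF THEOREM 2(c)

Constants may now depend on $f$. Write $|t|_*=|t-x^*|$ and $\Sigma=\nabla^2f(x^*)$. Then $f(t)-f(x^*)\asymp|t|_*^2$ on $\mathcal X$, and $|\nabla f(t)|\ge c|t|_*$ near $x^*$. Put $\lambda=\min(\nu-2,1)/2$ and $r_1=L^{-4/\lambda}$. Discarding negligible events, we assume that paths satisfy $\|\xi\|_{C^{2+\lambda}}\le L$.

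Let $t\notin A_n$. Multiplying the cutoff of $B(t,\rho_n(t)/2)$ by an affine function gives $\psi_t$ with

$$\psi_t(t)=1,\qquad\psi_t|_{A_n}=0,\qquad\|\psi_t\|\le C\rho_n(t)^{-\nu}/|t-a_n|.\tag{16}$$

**Initial phase.** Suppose $\rho_n(x^*)>0$, and let $w=c\rho_n(x^*)^\nu$ with $c$ small. Choose $t$ with $|t|_*=w$ and $|t-a_n|\ge w$. The function $f-(f(t)-f(x^*))\psi_t$ has bounded norm, so **Lemma 4** gives $g_n\ge cw^\kappa$. By part (a), $\rho_n(x^*)\le Cn^{-\gamma}$.

Let $r\le r_1$ be any fixed negative power of $L$. It follows that $\rho_n(x^*)\le r/L$ for $n\ge L^\kappa$. For these $n$,

$$|T|_*>r\quad\Longrightarrow\quad\rho_n(T)\ge r^2/L^2.\tag{17}$$

Indeed, a query $x_i$ closer to $T$ than this would satisfy both $f(x_i)\ge f(x^*)+cr^2$ and $f(x_i)\le\min_{X_n}f+Cr^2/L\le f(x^*)+Cr^2/L$.

Define

$$w_n=\mathbb E_n|T|_*,\qquad\pi_n=P_n(|T|_*>r_1),\qquad\sigma_n^2=\mathbb E|\nabla\eta_n(x^*)|^2.$$

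Note that $g_n\le w_n$. Let $\mathcal C$ be the event that $\nabla^2\xi(x^*)-L^{-2}\Sigma$ is positive semidefinite. The Hessian varies by $O(L^{-3})$ on $B(x^*,r_1)$, so paths in $\mathcal C$ are $cL^{-2}$-strongly convex there.

**Lemma 10.** *For $n\ge L^\kappa$, we have $P_n(\mathcal C^c)\le C\pi_n+\varepsilon_L$ and $\sigma_n\preceq w_n\preceq\Delta_n$.*

**Proof.** *Convexity.* By (G3), the matrix $Y=\nabla^2(\xi-f)(x^*)$ is a linear image of a Gaussian vector of dimension at most $d^2$, with identity covariance and mean of norm at most $R$. Dilating this vector by $(1+L^{-2})/(1-L^{-2})$ changes its density by a bounded factor on the ball of radius $L$. The dilation maps $\mathcal C^c$ into the event that $\Sigma+Y$ has an eigenvalue below $-cL^{-2}$. On that event the path has no local minimum in $B(x^*,r_1)$. This proves the first claim.

We have $\mathbb E_n|\nabla\xi(x^*)|\asymp\sigma_n$ by (G3). Also $|\nabla\xi(x^*)|\le CL|T|_*$, because either $\nabla\xi(T)=0$ or $T$ is on the boundary and $|T|_*\ge c$. On $\mathcal C\cap\{|T|_*\le r_1\}$, strong convexity gives $|T|_*\le CL^2|\nabla\xi(x^*)|$. Therefore

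$$\sigma_n\preceq w_n\preceq\sigma_n+\pi_n.\tag{18}$$

*The bound $\pi_n\preceq g_n$.* Put $s=r_1^2/L^2$ and $\ell=(s^\nu/L^3)^2$. Suppose $|T|_*>r_1$ and $\bar\rho_n(T)\le\ell$. By (17), $\rho_n(T)\ge s$, so $|T-a_n|\le\ell$. The vertices have been queried, so $T$ is not a vertex. Hence $\partial_i\xi(T)=0$ for some coordinate $i$.

For each $i$, fix $t_i\in\mathcal X$ at distance $\sqrt\ell$ from $a_n$ along that coordinate. On the event just described, $\rho_n(t_i)\ge s/2$, and Taylor's formula gives $\xi(t_i)\le\min_{A_n}\xi+L^2\ell$ for some $i$. By (16), $\|2L^2\ell\,\psi_{t_i}\|\le C/L$. Subtracting this function produces a path with $\xi(t_i)\le\min_{A_n}\xi-L^2\ell$, which forces $\bar\rho_n(T)>\ell$. By (8),

$$\pi_n\le CP_n(\bar\rho_n(T)>\ell)+\varepsilon_L\preceq g_n.$$

*The bound $\sigma_n\preceq g_n$.* Since $\sigma_n\le C$, we may assume $g_n\le L^{-\kappa}$ for a large $\kappa$. With probability at least $2/3$, the path then lies in $\mathcal C$, $|T|_*\le r_1$, and $\bar\rho_n(T)\le10g_n$.

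Let $x^+$ be the best query, which lies in $B(x^*,r_1)$ by the initial phase. On the event above, if the point of $A_n$ nearest to $T$ belongs to $X_n$, then $\xi(x^+)\le\xi(T)+CLg_n^2$. Strong convexity gives $|T-x^+|\le CL^{3/2}g_n$. Otherwise $|T-a_n|\le10g_n$.

So one fixed $b\in\{a_n,x^+\}$ satisfies $|b|_*\le2r_1$ and $P_n(|\nabla\xi(b)|\le L^3g_n)\ge1/3$. Each coordinate of the Gaussian vector $\nabla\xi(b)$ therefore has mean and standard deviation $O(L^3g_n)$. By (G3), $|b|_*\le C|\nabla f(b)|\le CL^3g_n$. Since $\nabla\eta_n$ is Lipschitz in mean square, $\sigma_n\le CL^3g_n$.

*Conclusion.* By (18), $w_n\preceq g_n$. For any $0<\theta<1$, apply (9) at each scale to the event $\bar\rho_n(T)>\theta|T|_*$. This gives

$$g_n\le\theta w_n+\delta+CL\theta^{-d}\Delta_n.$$

Taking $\theta=L^{-\kappa}$ with $\kappa$ large yields $w_n\preceq\Delta_n$. $\square$

**Lemma 11.** *Let $\theta$ be a fixed negative power of $L$. For all but $L^\kappa$ indices $n$, where $\kappa$ also depends on that power, $J_n+V_n\le C\theta w_n+L^\kappa\delta$.*

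**Proof.** Put $r_0=\theta r_1$, $\ell=\theta r_0^2/L^2$ and $\vartheta=L^{-\kappa_3}$, with $\kappa_3$ large. Discard the initial indices for which **Lemma 10**, or (17) with $r=r_0$, is unavailable. Also discard those that violate one of

$$\rho_n(x_{n+1})\le\max(\delta,\theta|x_{n+1}|_*),\qquad\|v_n\|_{C^2}\le\vartheta,\qquad|\nabla v_n(x^*)|\le\vartheta\sigma_n+\delta.\tag{19}$$

The first condition fails $O(L\theta^{-d})$ times, by packing in dyadic annuli around $x^*$. The second fails $O(\vartheta^{-2-d/\lambda})$ times, by Bessel's inequality for the derivatives of order at most two on a net of mesh $c\vartheta^{1/\lambda}$. For the third, note that $\sigma_{n+1}^2=\sigma_n^2-|\nabla v_n(x^*)|^2$. A failure requires $\sigma_n>\delta$ and multiplies $\sigma_n^2$ by at most $1-\vartheta^2$. So it occurs $O(L\vartheta^{-2})$ times.

*The term $J_n$.* Write $x=x_{n+1}$. If $\rho_n(x)\le\delta$, use **Lemma 2**. Otherwise let $b$ attain $J_n$. Since $J_n\ge0$, we have $\mathbb E_nd_{\min}(X_{n+1}\cup\{b\},T)\le g_n\le w_n$. Hence $d_{\min}(X_{n+1}\cup\{b\},x^*)\le2w_n$. As $\rho_n(x)\le|x|_*$, it follows that $d_{\min}(X_n\cup\{b\},x^*)\le4w_n$.

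The integrand in (4) is at most $\theta|x|_*$. It is nonzero only when $|T-x|\le|T|_*+4w_n$, and then $|x|_*\le2|T|_*+4w_n$. Thus $J_n\le6\theta w_n$.

*The term $V_n$.* We use $V_n\le2\mathbb E|T-T'|$ and distinguish four cases.

1. Both minimizers lie in $B(x^*,r_0)$ and $\xi'\in\mathcal C$. Since $\nabla\xi'(T)=(Z'-Z)\nabla v_n(T)$, strong convexity and (19) give $|T-T'|\le CL^3(\vartheta\sigma_n+\vartheta|T|_*+\delta)$. By **Lemma 10**, the contribution is at most $\theta w_n+L^\kappa\delta$ for large $\kappa_3$.
2. Both lie in that ball and $\xi'\notin\mathcal C$. The contribution is at most $Cr_0\pi_n+\varepsilon_L\le C\theta w_n+\varepsilon_L$.
3. At least one lies outside the ball and $|T-T'|\le3\ell$. The contribution is at most $6\ell w_n/r_0\le C\theta w_n$.
4. At least one lies outside the ball and $|T-T'|>3\ell$. By (17) and the argument for (6), some free ball $Q$ of an $\ell$-cover satisfies $|U_Q(\xi')|\le4L\vartheta$, with $2Q$ disjoint from $B(x^*,r_0/2)$. Choose $\kappa_3$ so that $4L^2\vartheta\Lambda(\ell)\le\theta r_0$. By **Lemma 6**, this case has probability at most $C\theta r_0P_n(|T|_*>r_0/2)+\varepsilon_L\le C\theta w_n+\varepsilon_L$. $\square$

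**Completion of the proof.** By **Lemmas 2** and **10**, $w_n\le L^{\kappa_4}(J_n+V_n+\delta)$ for a fixed $\kappa_4$ and all $n\ge L^\kappa$. Apply **Lemma 11** with $\theta=L^{-\kappa_4-1}$. For a fixed $\kappa_5$, some $n\le L^{\kappa_5}$ then satisfies $g_n\le w_n\le L^\kappa e^{-L}\le e^{-L/2}$.

Given a large $N$, take $L=N^{1/\kappa_5}$. **Lemma 5** gives $\mathcal E_N\le C\exp(-cN^{1/\kappa_5})$, which proves the claim for any $\gamma<1/\kappa_5$. $\square$
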